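# Finding the Community Tree of a Digraph via Max-Flow Min-Cut

Claude

*Autonomous unpublished manuscript*

***Abstract*—A set of vertices is solid if each of its proper subgroups influences the rest of the set more than the outside influences that subgroup. In a digraph, solid sets can overlap and be exponentially many, yet they are known to be subtrees of a single tree. We show that such a tree can be computed in $nm^{1+o(1)}$ time, a factor of $n$ faster than before. We also show that $O(m^{2-\varepsilon})$ time is impossible under the orthogonal vectors hypothesis, whereas the undirected problem takes near-linear time. The main step is an $m^{1+o(1)}$-time algorithm for all maximal solid sets. It gives an almost-linear-time hierarchical clustering of digraphs that contains every community of Chan, Al-Bashabsheh, Tam and Zhao. As a consequence, directed source location can be solved in $nm^{1+o(1)}$ time.**

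## I. Introduction

A web community [2] is a group in which every member is tied more strongly to the group than to the outside. For undirected graphs, cut-clustering [3] reads a partition into approximate web communities off a Gomory-Hu tree. Chan, Al-Bashabsheh, Tam and Zhao [1] observed that this has no clear extension to digraphs. They proposed instead to minimize a parametric cut function over non-empty sets, and obtained a hierarchy from a linear number of maxflow computations. That hierarchy keeps only the globally best sets at each parameter value. Two questions remain. Can an entire digraph be partitioned into communities efficiently? And what does it cost to build a tree that accommodates communities that overlap?

We answer both questions for *solid* sets, which satisfy the web community inequality for every proper subgroup of their members. In undirected graphs these are the LS sets [4], also called extreme sets. They form a laminar family, whose tree can be found in near-linear time [5].

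In digraphs, solid sets can cross. Bárász, Becker and Frank [6] proved that they are nevertheless subtrees of one tree on the vertices, which we call a *community tree*. They used it to solve the directed source location problem of [7] in polynomial time; see also [8]. Their construction amounts to $O(n^2)$ mincut computations. With the recent mincut algorithm of Fleischmann, Li, Saranurak and Wang [9], this takes $n^2m^{1+o(1)}$ time, the best earlier bound that we know.

We compute the partitions into maximal solid sets, for all values of the size penalty together, in $m^{1+o(1)}$ time. This leads to a community tree, and to optimal source location, in $nm^{1+o(1)}$ time. We then prove that the remaining factor of $n$ for the tree is necessary on sparse digraphs, under the orthogonal vectors hypothesis.

Section II gives the background, and Section III formulates solid communities. Section IV states the results. Sections V and VI describe the algorithms and the lower bound. Appendix A compares the results with earlier work, and Appendix B contains the proofs.

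## II. Preliminaries

We consider a loopless digraph on a set $V$ of $n>1$ vertices, and let $m$ be the number of arcs plus the number of vertices. The weights are non-negative integers bounded by a polynomial in $m$. Our algorithms are randomized and err with probability at most $m^{-c}$, for any chosen constant $c$.

Write $w(B,C)$ for the total weight of the arcs from $B$ to $C$, and
$$\rho(C):=w(V\setminus C,C),\qquad \delta(C):=w(C,V\setminus C),\qquad d_i:=\rho(\{i\}).$$
Following [1], a non-empty set $C$ is a *web community* if $w(i,C\setminus\{i\})>w(V\setminus C,i)$ for every $i\in C$. The cost function of [1] is
$$f_\alpha(C):=f(C)+\alpha|C|,\qquad f(C):=\rho(C)-\beta\sum_{i\in C}d_i, \tag{1}$$
where $\alpha\in\mathbb R$ and $\beta\in[0,1]$. We take $\beta$ to be rational with a polynomially bounded denominator. The communities of [1] at $\alpha$ are the inclusion-wise minimal minimizers of $f_\alpha$ over non-empty sets, other than singletons.

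An *$s$-arborescence* is a spanning tree directed away from $s$. We use three known results.

1) A maxflow with polynomially bounded integer capacities can be computed in $m^{1+o(1)}$ time [10].
2) If every non-empty set avoiding $s$ is entered by at least $\lambda$ arcs, there are $\lambda$ arc-disjoint $s$-arborescences [11].
3) Let $T$ be an $s$-arborescence, and let $q$ be a vector on the arcs that dominates a convex combination of $s$-arborescences. One can sample an $s$-arborescence $T'$ with
$$\mathbb E[\mathbf 1_{T'}\mid T]\le(\mathbf 1_T+q)/2 \tag{2}$$
using one maxflow on a network of size $\tilde O(m)$ and $\tilde O(m)$ further time [9, Lemma 2.2].

## III. A local formulation

**Definition 1** A *cut cost* on the vertex set $U$ of a weighted digraph is a function
$$g(C)=w(U\setminus C,C)+\sum_{i\in C}\mu_i,$$
where the $\mu_i$ may have either sign. A non-empty set $S\subseteq U$ is *solid* for $g$ if
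$$g(B)>g(S)\quad\text{for all } \emptyset\ne B\subsetneq S. \tag{3}$$
Sets that are solid for $\rho$, $\delta$ and $f_\alpha$ are called *in-solid*, *out-solid* and *$\alpha$-solid*, respectively. □

Cut costs are submodular. They remain cut costs when we restrict them to a subset of $U$ or contract sets of vertices. Every singleton is solid. The next facts follow by standard uncrossing, as in [6].

**Proposition 1** *Let $g$ be a cut cost.*

*(a) The union of two intersecting solid sets is solid. Hence the maximal solid sets form a partition $\Pi(g)$ of $U$, whose members we call* parts.

*(b) An inclusion-wise minimal minimizer of $g$ over non-empty sets is a part. Removing a part from $U$ leaves the other parts unchanged.*

*(c) Contracting disjoint solid sets does not change $\Pi(g)$.* □

Write $\Pi_\alpha:=\Pi(f_\alpha)$. A set $S$ with $|S|>1$ is $\alpha$-solid exactly when $\alpha$ is less than its *strength*
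$$\sigma(S):=\min_{\emptyset\neq B\subsetneq S}\frac{f(B)-f(S)}{|S\setminus B|}. \tag{4}$$
So $\Pi_\alpha$ becomes finer as $\alpha$ increases, and these partitions form a dendrogram. By Proposition 1(b), every community of [1] at $\alpha$ belongs to $\Pi_\alpha$.

With $D=S\setminus B$, condition (3) for $f_\alpha$ reads
$$w(D,S\setminus D)>w(V\setminus S,D)+\sum_{i\in D}(\alpha-\beta d_i)\quad\text{for all }\emptyset\ne D\subsetneq S.$$
In particular, for $\beta=0$ and $\alpha\ge0$, every non-singleton $\alpha$-solid set is in-solid and is a web community.

**Example 1** Take the undirected path on $0,\dots,5$ with weights $10,1,10,1,10$, and let $\beta=0$. The pair $\{2,3\}$ is never a community of [1], because $\{0,1\}$ has the same size and a smaller cost. However, its strength is $9$, and each of its proper supersets has strength at most $2$. Hence it belongs to $\Pi_\alpha$ for $\alpha\in[2,9)$. □

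**Example 2** For $i=1,\dots,n-1$, let $w(0,i)=n$ and $w(i,0)=1$. Every set containing $0$ is in-solid. These $2^{n-1}$ sets do not fit in a dendrogram when $n\ge3$, but all of them are subtrees of the star centered at $0$. □

## IV. Community hierarchy and community tree

**Theorem 1** *For any given $\beta$, the dendrogram of the partitions $\Pi_\alpha$, $\alpha\in\mathbb R$, together with the strengths of its sets, can be computed in $m^{1+o(1)}$ time.* □

**Definition 2** A *community tree* is an undirected tree on $V$ in which every in-solid set and every out-solid set induces a subtree. □

Every weighted digraph has a community tree [6]. Its edges need not be arcs of the digraph, and not all of its subtrees need be solid.

**Theorem 2** *A community tree can be computed in $nm^{1+o(1)}$ time.* □

The *orthogonal vectors (OV) hypothesis* concerns two lists of $N$ vectors in $\{0,1\}^d$. It says that, for every $\varepsilon>0$, no randomized algorithm decides in $N^{2-\varepsilon}d^{O(1)}$ time whether a vector of the first list is orthogonal to one of the second. It follows from the randomized strong exponential time hypothesis [15].

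**Theorem 3** *Consider an algorithm that outputs a random tree on $V$, in which each fixed in-solid set is a subtree with probability at least $4/5$. Let $\varepsilon\in(0,1)$.*

*(a) If it runs in $O(m^{2-\varepsilon})$ time, the OV hypothesis is false.*

*(b) If it runs in $O(n^{3-\varepsilon})$ time, then $O(\log^2 N)$ calls to it detect a triangle in an $N$-vertex graph in $\tilde O(N^{3-\varepsilon})$ time.*

*Both statements hold already for weights of size $O(n)$.* □

By (a), Theorem 2 is conditionally optimal on sparse digraphs, up to a factor $n^{o(1)}$. By (b), a truly subcubic combinatorial algorithm on dense digraphs would refute the combinatorial Boolean matrix multiplication conjecture [16].

In the *source location problem*, we are given $k,l\ge0$. We seek a smallest set $R\subseteq V$ such that each other vertex, taken individually, can receive $k$ units of flow from $R$ and can send $l$ units to $R$. Call a non-empty set $C$ *deficient* if $\rho(C)<k$ or $\delta(C)<l$. By max-flow min-cut, $R$ is feasible exactly when it meets every deficient set.

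**Corollary 1** *Source location can be solved in $nm^{1+o(1)}$ time. Once a community tree is known, each pair $(k,l)$ takes only $m^{1+o(1)}$ time. The algorithm also returns a largest family of disjoint deficient sets.* □

The lower bound applies to the tree and not to source location itself. We leave open whether source location can be solved in almost-linear time without building the tree.

## V. Computation

The *size* of a vertex is one plus the number of arcs entering it from $U$. The size of a set is the sum of the sizes of its vertices. All our upper bounds rest on the following result.

**Proposition 2** *Let $g$ be a cut cost on a set of size $M=O(m)$, with integer coefficients of absolute value $m^{O(1)}$. Then $\Pi(g)$ can be computed in $Mm^{o(1)}$ time.* □

By Proposition 1(b), the parts can be removed in order of cost, with one mincut computation each. There may be $n$ parts, so this is too slow. We find most parts in much smaller subproblems instead. Every other part will contain one of a few pivots.

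We first normalize the cost.

**Lemma 1** *Using two maxflows, we may assume that $g(C)$ is the weight entering $C$ in a digraph on $U\cup\{s\}$, that every vertex has a positive arc from $s$, and that*
$$g(B)\neq g(C)\quad\text{whenever } B\subsetneq C. \tag{5}$$
*The size grows by at most a constant factor, and the weights remain polynomially bounded integers.* □

These properties survive contraction. They also survive restriction, if the removed vertices are merged into $s$.

### A. Divide-and-conquer

Let $L:=2^{\lceil\sqrt{\log_2 m}\rceil}$.

**Lemma 2** *Suppose that $U$ has size $M$, and that every non-empty subset has cost at least $\lambda$, a positive integer. In $Mm^{o(1)}$ time, we can sample at most $L$* pivots *and a partition of the other vertices into* regions *of size at most $M/L$, with the following property. Each fixed non-empty set of cost at most $5\lambda/4$ contains a pivot or lies within a region, with probability at least $1/2$.* □

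PROOF (SKETCH) Such a set is likely to be connected in an arborescence obtained by iterating (2). The pivots are separators of that arborescence. ■

### B. Using the maxflow algorithm

The cheapest set containing a pivot need not be a part, because it can absorb cheaper parts. Those must be removed first. The next lemma avoids a new maxflow after each removal.

**Lemma 3** *Suppose that $U$ has size $M$, and that every part of cost less than $\lambda'$ is a singleton or meets a given set $Z$. Then all these parts can be found in $(|Z|+1)^2Mm^{o(1)}$ time.* □

PROOF (SKETCH) The singletons are removed in a known order. Along this order, the cheapest sets containing a given pivot are nested, so they can be computed together. We recompute only when a pivot is removed. ■

The algorithm for Proposition 2 starts with $\lambda=1$ and repeats the following *phase* until $U$ is empty.

1) Set $\lambda':=\lceil5\lambda/4\rceil$. Apply Lemma 2 independently $t=\Theta(\log m)$ times, and let $Z$ contain all the pivots.
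2) Recursively compute the maximal solid sets of every region.
3) Merge intersecting sets among those found, and contract the resulting sets for this phase.
4) Apply Lemma 3 to the contracted instance and the image of $Z$. Output the parts found and remove them from $U$. Set $\lambda:=\lambda'$.

### C. Building the tree

As in [6], we compute for every $u\in V$ the maximal in-solid and the maximal out-solid subsets of $V\setminus\{u\}$. For $v\neq u$, let $I_u(v)$ and $O_u(v)$ be the two such sets that contain $v$.

Start with $W=V$. While $|W|>1$, choose distinct $u,v\in W$ with
$$I_u(v)\cap W=O_u(v)\cap W=\{v\}, \tag{6}$$
add the edge $uv$ to the tree, and remove $v$ from $W$.

## VI. Lower bound

A community tree is not unique and carries no cut values. We show that it must nonetheless decide many comparisons of reachability counts at once.

Let $H$ be an acyclic digraph. Let $A$ be a set of its sources, and let $B$ be a disjoint set of its sinks. For $a\in A$, let $r(a)$ count the vertices of $B$ reachable from $a$. Given an integer $\theta\ge0$, call $a$ *low* if $r(a)\le\theta$, and *high* otherwise.

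Suppose that $A$ is split into pairs. We build a digraph $G$ on $A$, two copies of $H-A$, and a new vertex $z$. In each pair, one member keeps its arcs into the first copy, and the other keeps its arcs into the second. The arcs of $G$ are as follows.

| Arcs | Weight |
|---|---|
| arcs inherited from $H$ | $8\theta+4$ |
| from $z$ to each vertex of the two copies | $8\theta+4$ |
| from each copy of a vertex of $B$ to $z$ | $4$ |
| from $z$ to each vertex of $A$ | $4\theta+2$ |
| between the members of a pair, in both directions | $4\theta+3$ |

**Lemma 4** *Every pair is in-solid in $G$. If a pair consists of a low vertex $a$ and a high vertex $a'$, then some in-solid set contains $z$ and $a'$ but not $a$.* □

If both of these sets are subtrees of a tree rooted at $z$, then $a'$ is the parent of $a$. One community tree therefore decides a whole round of a knockout tournament on $A$. Logarithmically many rounds find a low vertex, or a high one, whenever it exists.

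## Appendix A: Comparison with earlier work

The table compares our bounds with the method of [6], after its mincut routine is replaced by that of [9].

| Task in a weighted digraph | [6] with [9] | This paper |
|---|---|---|
| One partition into maximal solid sets | $nm^{1+o(1)}$ | $m^{1+o(1)}$, also for all $\alpha$ together |
| Community tree | $n^2m^{1+o(1)}$ | $nm^{1+o(1)}$, tight on sparse digraphs under OV |
| Source location | $n^2m^{1+o(1)}$ | $nm^{1+o(1)}$ |

The existence of the tree, its reduction to partitions of the sets $V\setminus\{u\}$, and its greedy use for source location are due to [6]. The min-max relation behind Corollary 1 is due to [7].

The sampling in Lemma 2 is from [9], and the use of tree separators to recover a directed cut is from [12]. Those papers find one minimum cut. Our addition is to find all parts, whose costs differ and which need not be connected in the same sampled tree.

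The nesting in Lemma 3 is the monotonicity of parametric cuts [13]. Bisection with restriction and contraction is classical. It is used in [14] to compute the undirected strength hierarchy, which is a different hierarchy from ours.

Quadratic conditional lower bounds are known for single-source flow values [17] and for reachability counts [18]. We use the standard encoding of OV by reachability. The new step is to extract the answer from an arbitrary community tree.

## Appendix B: Proofs

PROOF (PROPOSITION 1) If $S$ is solid and $B$ meets $S$, submodularity gives
$$g(B\cup S)\le g(B)+g(S)-g(B\cap S)\le g(B), \tag{7}$$
and the last inequality is strict unless $S\subseteq B$.

(a) Let $S$ and $S'$ be intersecting solid sets, and let $\emptyset\ne B\subsetneq S\cup S'$. We may assume that $B$ meets $S$. Apply (7) to add $S$ and then $S'$. At least one step is strict, so $g(S\cup S')<g(B)$.

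(b) A minimal minimizer is solid. A solid proper superset would have a smaller cost, so there is none. The second statement holds because solidity depends only on the subsets of the set concerned.

(c) Every part is a union of contracted vertices by (a). It therefore suffices to show that such a union $S$ is solid before contraction exactly when it is solid after. The forward direction is immediate.

Conversely, let $\emptyset\neq B\subsetneq S$, and obtain $B'$ by adding to $B$ all contracted sets that it meets. By (7), $g(B')\le g(B)$, strictly if $B'\ne B$. By solidity after contraction, $g(S)\le g(B')$, strictly if $B'\ne S$. Hence $g(S)<g(B)$. ■

PROOF (LEMMA 1) Add a source $s$ and a sink $s'$. For each $i$, add an arc $(s,i)$ of capacity $\max\{\mu_i,0\}$ and an arc $(i,s')$ of capacity $\max\{-\mu_i,0\}$. Let $\kappa$ be the total capacity entering $s'$. The cut with sink side $C\cup\{s'\}$ has capacity $g(C)+\kappa$.

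One maxflow thus gives the minimal minimizer $X$ of $g$, with the empty set allowed. If $X\ne\emptyset$, it is a part by Proposition 1(b), so we output and remove it. Every remaining set $C$ satisfies
$$g(C)\ge g(C\cup X)-g(X)\ge0.$$

Build the same network for the restricted cost. Its maxflow saturates all arcs entering $s'$, since $g\ge0$. The residual capacity entering $C\cup\{s'\}$ is then exactly $g(C)$, and none of it enters $s'$. Deleting $s'$ and the arcs entering $s$ from the residual network gives the required representation.

Finally, multiply all weights by $|U|+1$, and add a unit arc from $s$ to each vertex. The new cost is $(|U|+1)g(C)+|C|$, which satisfies (5). Since $g$ is integral, the solid sets are unchanged. ■

PROOF (LEMMA 2) Regard the weights as arc multiplicities. By [11] there are $\lambda$ disjoint $s$-arborescences, and their average is dominated by $q:=w/\lambda$. Start from the star $T_0$ at $s$, and apply (2) $j$ times, where $j=\lceil\log_2(4|U|)\rceil$. The resulting arborescence $T$ satisfies
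$$\mathbb E[\mathbf 1_T]\le q+2^{-j}\mathbf 1_{T_0}.$$

Fix a non-empty set $K$ with $g(K)\le5\lambda/4$. The number of arcs of $T$ entering $K$ is a positive integer with expectation at most $5/4+1/4$. It therefore equals one with probability at least $1/2$. In that event, $K$ is connected in the forest $T-s$.

Process this forest from the leaves upwards. When the remaining subtree at a vertex has size greater than $M/L$, make that vertex a pivot and detach the subtree. This happens at most $L$ times. Take as regions the components of $T-s$ after deleting the pivots. Each has size at most $M/L$, and every connected set without a pivot lies in one of them. ■

PROOF (LEMMA 3) Sort the vertices so that $g(\{v_1\})\le\dots\le g(\{v_r\})$, and put $U_j:=\{v_j,\dots,v_r\}$. For $z=v_i\in Z$ and $j\le i$, let $C_{j,z}$ minimize $g(C)$ subject to $z\in C\subseteq U_j$. The minimizers are closed under intersection, so $C_{j,z}$ is unique by (5).

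*Nesting.* Let $j<i$, $X=C_{j,z}$ and $Y=C_{j+1,z}$. The set $X\cup Y$ is feasible for index $j$, so $g(X\cup Y)\ge g(X)$. Submodularity gives $g(X\cap Y)\le g(Y)$. By uniqueness, $Y\subseteq X$.

*Computing a chain.* Put $C_{0,z}:=U$ and $C_{i+1,z}:=\{z\}$, and bisect the range of indices. Suppose that the sets at $j'<j''$ are known. For the middle index $j$, we have
$$C_{j'',z}\subseteq C_{j,z}\subseteq C_{j',z}\cap U_j.$$
So $C_{j,z}$ is found by one maxflow whose non-terminal vertices lie in $C_{j',z}\setminus C_{j'',z}$.

At each depth these differences are disjoint, and each arc is incident to at most two of them. The networks thus have total size $O(M\log M)$. We store the chain by its differences, and obtain all its costs by adding the vertices one at a time.

*Removing the parts.* Compute the chains for all $z\in Z$, and start at $j=1$. When the remaining set is $U_j$, the *candidates* are $\{v_j\}$ and the sets $C_{j,z}$ with $z\in Z\cap U_j$.

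By (5) and Proposition 1(b), every minimizer of $g$ over the non-empty subsets of $U_j$ is a part. If its cost is less than $\lambda'$, it is a singleton or meets $Z$. In that case the cheapest candidate also attains the minimum, and so is a part. We proceed as follows.

- If nothing remains, or every candidate costs at least $\lambda'$, stop.
- Otherwise, if $\{v_j\}$ is a cheapest candidate, remove it and increase $j$. The stored chains remain valid.
- Otherwise, remove a cheapest candidate, renumber the remaining vertices, recompute the chains, and restart at $j=1$.

The last case removes a member of $Z$, so it occurs at most $|Z|$ times. At most $|Z|(|Z|+1)$ chains are computed in total. ■

PROOF (PROPOSITION 2) Apply Lemma 1 once, before the recursion. At the start of each phase, we maintain that $U$ is a union of parts and that all its non-empty subsets cost at least $\lambda$. This holds for $\lambda=1$.

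Let $K$ be a part of cost less than $\lambda'$. Costs are integers, so $g(K)\le5\lambda/4$. By Lemma 2, with probability at least $1-2^{-t}$, either $K$ meets $Z$ or it lies in a region. In the latter case it is a maximal solid set of that region, and Step 2 finds it.

By Proposition 1(a), every set formed in Step 3 is solid. In particular, a part found in Step 2 is not enlarged, and it becomes a single vertex. By Proposition 1(c), the contraction preserves the parts. Hence Lemma 3 applies, and it removes exactly the parts of cost less than $\lambda'$. By Proposition 1(b), all remaining non-empty sets cost at least $\lambda'$. This restores the invariant.

There are $O(\log m)$ phases in a call, and $|Z|\le Lt=m^{o(1)}$. A call of size $M'$ therefore takes $M'm^{o(1)}$ time outside its recursive calls. Those calls have total size $O(M'\log^2m)$, and each has size at most $M'/L$. The recursion depth is $O(\sqrt{\log m})$, so all calls together have size
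$$M\cdot(\log m)^{O(\sqrt{\log m})}=Mm^{o(1)}.$$
This gives the running time. It also shows that only $m^{1+o(1)}$ parts are considered over all calls and phases. A union bound, with a sufficiently large constant in $t$, gives the error probability. ■

PROOF (THEOREM 1) Scale $f$ and $\alpha$ by the denominator of $\beta$, so that $f$ has integer coefficients. By (4), every strength is then a rational number with denominator less than $n$. All strengths lie in $(-R,R)$ for some power of two $R=m^{O(1)}$. Thus $\Pi_{-R}=\{V\}$, and $\Pi_R$ consists of singletons.

Bisect $[-R,R]$. For an interval $[a,b]$, keep one instance for each $K\in\Pi_a\setminus\Pi_b$. It is obtained by restricting to $K$ and contracting the members of $\Pi_b$, whose cardinalities we store. Intervals without an instance are discarded.

The contracted sets are solid at the midpoint $c$. By Proposition 1, applying Proposition 2 to these instances with cost $f_c$ gives the members of $\Pi_c$ inside each $K$. Contracting these members gives the instances for $[a,c]$, and restricting to them gives those for $[c,b]$. Both operations take linear time.

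At a fixed depth, an arc occurs in at most one instance, namely in the interval where its ends become separated. Each instance has at least two vertices, and the numbers of vertices, each reduced by one, sum to $n-1$. The total size at each depth is therefore $O(m)$.

After $O(\log m)$ depths, the intervals are shorter than $1/n^2$. All midpoints used have polynomially bounded denominators, so scaling makes the costs admissible for Proposition 2. Each surviving interval $(a,b]$ contains exactly one rational number with denominator less than $n$. This number is the strength of its sets $K$, and it is the only point of the interval at which the partition changes. It can be recovered by continued fractions. ■

PROOF (THEOREM 2) The $2n$ partitions take $nm^{1+o(1)}$ time by Proposition 2, applied to the digraph and its reverse. Call $S\cap W$ a *trace* if $S$ is in-solid or out-solid. We maintain that some tree $T_W$ on $W$ has every non-empty trace as a subtree. For $W=V$, this is the theorem of [6].

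Let $v$ be a leaf of $T_W$, with neighbor $u$. The traces of $I_u(v)$ and $O_u(v)$ are connected, contain $v$, and avoid $u$. Both equal $\{v\}$, so a pair satisfying (6) exists.

Now take any pair satisfying (6). An in-solid or out-solid set that contains $v$ and avoids $u$ lies in $I_u(v)$ or $O_u(v)$. Hence
$$\text{every trace that contains } v \text{ and another vertex contains } u. \tag{8}$$
Such a trace also contains the neighbor $u'$ of $v$ on the path to $u$ in $T_W$. Contracting $v$ into $u'$ therefore gives a tree on $W\setminus\{v\}$ that maintains the invariant.

To see that the output is a community tree, restore the vertices in reverse order of removal. Each $v$ is attached as a leaf to its $u$. By (8), every non-empty trace remains connected.

It remains to find the pairs. For each member of the $2n$ partitions, keep the number of its vertices in $W$ and the sum of their indices. The sum identifies the last vertex when the count reaches one. A removal updates $O(n)$ records. Once a pair satisfies (6), it continues to do so while both vertices remain, so the pairs can be kept in a queue. This takes $O(n^2)$ time in total. ■

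PROOF (COROLLARY 1) Root a community tree and process it from the leaves upwards. Let $A_v$ consist of $v$ and the sets $A_u$ of those children $u$ that were not chosen. Choose $v$ as a source if $A_v$ contains a deficient set.

The sets $A_v$ of the chosen vertices are disjoint, and each contains a deficient set. So every feasible solution has at least as many sources as we choose.

Conversely, a minimal deficient set $S$ is in-solid or out-solid, and hence is a subtree. Let $v$ be its top vertex. If $S$ had no chosen vertex, then $S\subseteq A_v$, and $v$ would have been chosen. The chosen set is therefore feasible. Both it and the disjoint family are optimal.

For the running time, let the *volume* of a set count its vertices and their incident arcs. By Propositions 1(b) and 2, we can test whether a set contains a deficient set, and find one, in time $m^{o(1)}$ times its volume.

Decompose the tree into heavy paths, so that each path to the root meets $O(\log n)$ of them. Process a heavy path $v_1,\dots,v_h$, listed from the bottom, after all paths hanging from it. Let $B_j$ consist of $v_j$ and the sets $A_u$ of its unchosen children off the path. Starting at an index $i$, we need the first $j$ for which $B_i\cup\dots\cup B_j$ contains a deficient set. We then choose $v_j$ and restart at $j+1$.

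This property is monotone in $j$. For budgets $1,2,4,\dots$, test the longest such union whose volume fits the budget. After the first success, find $j$ by binary search. This takes $O(\log m)$ tests, each of volume at most twice that of $B_i\cup\dots\cup B_j$. If no $j$ exists, the same bound holds with $j=h$. Each vertex takes part in $O(\log n)$ heavy paths, so the total time is $m^{1+o(1)}$. ■

PROOF (LEMMA 4) The weight entering a pair is $8\theta+4$, and the weight entering either member is $8\theta+5$. So each pair is in-solid.

Every non-empty set avoiding $z$ has $\rho\ge8\theta+4$. Indeed, it contains a vertex of one of the copies, a whole pair, or exactly one member of a pair.

Let $a$ be low and let its partner $a'$ be high. Let $X$ be the set of vertices reachable from $a$ along inherited arcs, including $a$. The only arcs leaving $X$ are $(a,a')$ and $r(a)$ arcs to $z$. The complement $\bar X$ therefore satisfies
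$$\rho(\bar X)=4\theta+3+4r(a)\le8\theta+3.$$
Let $S$ be a minimal minimizer of $\rho$ over the non-empty subsets of $\bar X$. It is in-solid and avoids $a$. Since $\rho(S)\le8\theta+3$, it contains $z$, and no inherited arc enters it.

Suppose that $a'\notin S$. Then $S$ contains no vertex reachable from $a$ or $a'$ along inherited arcs. These two vertices use different copies, so
$$\rho(S)\ge4r(a)+4r(a')\ge4r(a)+4\theta+4>\rho(\bar X).$$
This contradicts the choice of $S$. ■

PROOF (THEOREM 3) Pair the vertices of $A$, setting one aside if $|A|$ is odd. Run the algorithm on $G$, and root its output at $z$.

Consider a pair with one low and one high member. Both sets of Lemma 4 are subtrees with probability at least $3/5$. In that event the two members are adjacent, and the path from $z$ to the high member avoids the low one. So the high member is the parent. A majority vote over $O(\log|A|)$ independent runs identifies the low and high members of all such pairs with high probability.

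Keep from each pair the member identified as low, choosing arbitrarily if the vote is inconclusive. Keep also the vertex set aside, and repeat. If a low vertex exists, one survives every round with high probability. After $O(\log|A|)$ rounds, we check the last vertex by a graph search. Keeping the members identified as high finds a high vertex in the same way.

(a) Let $A$ and $B$ be the two lists of $N$ vectors, and add a vertex for each coordinate $j$. Include an arc $(a,j)$ when $a_j=1$, and an arc $(j,b)$ when $b_j=1$. With $\theta=N-1$, a vector $a$ is low exactly when it is orthogonal to some $b$. Each digraph $G$ has $m=O(Nd)$. Hence OV is decided in $\tilde O((Nd)^{2-\varepsilon})$ time.

(b) Given a simple graph on $N$ vertices, take three copies of its vertex set as layers, the first being $A$. Join the first layer to the second, and the second to the third, according to adjacency. Join each $a\in A$ directly to its non-neighbors in the third layer, including its own copy. Add $N$ further sinks, and join $a$ to $\deg(a)$ of them. Let $B$ consist of these sinks and the third layer.

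The direct arcs from $a$ reach exactly $N$ vertices of $B$. A further vertex is reached exactly when $a$ lies in a triangle. With $\theta=N$, a high vertex therefore exists exactly when the graph has a triangle. Each digraph $G$ has $O(N)$ vertices and is built in $O(N^2)$ time.

In both reductions the weights are $O(N)=O(n)$. ■
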